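# Minimal ruin probability in a dynamic contagion model: when self-exciting risk defeats every fixed treaty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the probability of ruin over all dynamic reinsurance strategies when the claim intensity has self-exciting and externally excited jumps. The model is subcritical, jump sizes have all exponential moments, and premium rates are affine in the intensity. The menu of treaties satisfies a convexity condition and offers no cheap full cover.

Without interest, and under a net profit condition, a fixed treaty is optimal up to a bounded factor if the excitation is purely external. With self-excitation, and under a nondegeneracy condition, this remains true below a critical premium. Above that premium we prove that the minimal ruin probability at capital $x$ has the exact order
$$x^{-5/(6\kappa)}\exp(-\theta_cx-Kx^{1/3}),$$
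with explicit constants, and that an explicit feedback strategy attains this order. Whenever $\kappa<1$, every fixed treaty is worse by a factor of order at least $\exp((1-\kappa^{1/3})Kx^{1/3})$. We give simple conditions for $\kappa<1$ under proportional and excess-of-loss reinsurance.

With a positive interest rate we identify the exponential decay rate of the minimal ruin probability, which is finite exactly when there is self-excitation. For proportional reinsurance under the expected value or variance principle, with bounded self-exciting jumps, no fixed treaty attains this rate.

## 1. Introduction

A basic message of stochastic control in insurance is that a well-capitalized insurer gains little from revising its reinsurance. In the light-tailed Cramér–Lundberg model without interest, the minimal ruin probability is of order $e^{-Rx}$, where $R$ is the largest adjustment coefficient of a fixed treaty. Keeping that treaty forever is therefore optimal up to a bounded factor. See Schmidli (2008, Chapter 4), and Gaier et al. (2003) and Hipp and Schmidli (2004) for the analogous result on investment.

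Claims that arrive in clusters are described by the dynamic contagion process of Dassios and Zhao (2011), whose intensity jumps both at claims and at external shocks. Reinsurance in this model has been optimized under a mean–variance criterion by Cao et al. (2020), and under exponential utility by Brachetta et al. (2024) and Ceci and Cretarola (2024). For Hawkes arrivals, Bernis et al. (2025) study contract design and Aubert et al. (2025) study dividends.

Ceci and Cretarola ask how the two sources of clustering differ for the insurer. Under the usual premium principles they find that external excitation leaves the optimal treaty unchanged, while self-excitation affects it. Their comparison of retention levels is conditional on a monotonicity property of the value function, and it does not measure what is gained by adapting the treaty.

Ruin asymptotics for clustered arrivals without control were obtained by Albrecher and Asmussen (2006), Stabile and Torrisi (2010), Dassios and Zhao (2012), Karabash and Zhu (2015) and Palmowski et al. (2023). Their light-tailed results rest on a root of a Lundberg equation. For Hawkes arrivals this imposes an upper bound on the premium, see condition (4.5) of Karabash and Zhu. We know of no asymptotic result for the *minimal* ruin probability under self-exciting arrivals.

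In this work we take up the question of Ceci and Cretarola with the ruin probability as criterion. We show that the classical principle survives external excitation and can fail under self-excitation. Write $\psi$ for the minimal ruin probability and $\psi^u$ for the ruin probability under a fixed treaty $u$, which does not depend on the capital. Assumptions 2.1 and 3.1 hold throughout.

Our main result, Theorem 5.1, concerns the self-exciting model without interest, under the nondegeneracy Assumption 4.1. If the fixed part $c_0$ of the premium rate exceeds a threshold $c^*$, then
$$\psi(x)\asymp x^{-5/(6\kappa)}e^{-\theta_cx-Kx^{1/3}},\qquad\text{whereas}\qquad \psi^{u_c}(x)\asymp x^{-5/6}e^{-\theta_cx-\kappa^{1/3}Kx^{1/3}}$$
for the asymptotically best fixed treaty $u_c$. Here $\asymp$ means that the ratio stays between two positive constants as $x\to\infty$. The single number $\kappa\in(0,1]$ determines how much dynamic control improves both the stretched exponential and the power. Propositions 6.2 and 6.3 give explicit conditions for $\kappa<1$.

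For $c_0<c^*$, and for every $c_0$ in the purely external model, a fixed treaty is optimal up to a bounded factor under the net profit condition (Theorem 5.3). We do not treat the boundary case $c_0=c^*$. With positive interest, a setting that includes the expected value and variance premiums of Ceci and Cretarola, the gain from control can be exponential in the capital (Theorem 5.4 and Corollary 6.1).

The main proof constructs matching sub- and supersolutions of the Hamilton–Jacobi–Bellman (HJB) equation, and it needs no regularity of $\psi$. It uses several classical ideas. The expansion is of WKB type, in the spirit of Fleming and Souganidis (1986). Its leading term is the action of the radial Kepler problem, and its amplitude is a power of the determinant of Van Vleck (1928). The exponent $1/\kappa$ plays the role of the distortion power of Zariphopoulou (2001). Without control, the scale $x^{1/3}$ is suggested by the cost of giving a large random tree a small height, see Flajolet et al. (1993).

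Section 2 describes the claims process and Section 3 the control problem. Section 4 builds an approximate solution of the HJB equation. Section 5 contains the asymptotic results. Section 6 compares dynamic strategies with fixed treaties and treats the standard contracts. The more technical proofs are in Appendix A.

## 2. The mathematical framework

Let $m^{(1)}$ (claims) and $m^{(2)}$ (external shocks) be marked point processes with positive marks and no common jump times. They are defined on their canonical space, with the natural filtration $(\mathcal F_t)$. Under $\mathbf P$ their compensators are $\lambda_{t-}F^{(1)}(dz)dt$ and $\rho F^{(2)}(dz)dt$, where
$$d\lambda_t=\alpha(\beta-\lambda_t)dt+\int\ell(z)\,m^{(1)}(dt,dz)+\int z\,m^{(2)}(dt,dz).$$
The constants $\alpha,\beta,\rho,\lambda_0$ are positive and $\ell\ge0$ is measurable. Let $Z$ and $Y$ have laws $F^{(1)}$ and $F^{(2)}$. Inside expectations we write $\ell$ for $\ell(Z)$, and similarly for other functions of the claim size.

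**Assumption 2.1.** The variables $Z$, $\ell(Z)$ and $Y$ have exponential moments of all orders, and the branching ratio $n=\mathbb E[\ell]/\alpha$ is less than one.

The model is self-exciting if $n>0$. If $n=0$, it is the Cox model with shot noise intensity. The intensity stays above $\lambda_-=\min(\lambda_0,\beta)$, and we only start it from values $\lambda\ge\lambda_-$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Under self-excitation, a burst of claims has only an exponential cost.

**Lemma 2.2.** *Let $n>0$. There is $a'>0$ such that, for every $\epsilon>0$, there is $C_\epsilon$ with the following property. If $\Lambda\ge1$, the intensity starts below $\Lambda$, and $\sigma=\inf\{t:\lambda_t\ge\Lambda\}$, then*
$$\mathbf P(\sigma\le\epsilon,\ \lambda_\sigma\le\Lambda+a')\ge e^{-C_\epsilon\Lambda}.$$
*In particular, the intensity is almost surely unbounded.*

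*Proof.* Choose $0<a\le a'$ such that $S=\{z\ge a:\ a\le\ell(z)\le a'\}$ has positive $F^{(1)}$-measure. Put $k=\lceil\Lambda e^{\alpha\epsilon}/a\rceil$. Consider the event that $[0,\epsilon]$ contains no shock and exactly $k$ claims, all with sizes in $S$. It implies the event in the statement.

On this event the intensity is at most $Ck$ throughout $[0,\epsilon]$, and at least $ci$ just before the $i$-th claim. Integrating the likelihood over the ordered claim times gives a probability of at least
$$e^{-\rho\epsilon}\,F^{(1)}(S)^k\,c^kk!\,e^{-Ck\epsilon}\,\epsilon^k/k!.$$
The last assertion follows from the Markov property. ∎

**Remark 2.3.** The same computation shows that the aggregate claims on $[0,T]$ are at least $ak$ with probability at least $e^{-Ck}$. For $n>0$ they therefore do not have all exponential moments, contrary to Proposition 3.6(a) of Ceci and Cretarola (2024). We do not use that proposition or its consequences.

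## 3. Problem formulation

The treaties form a compact metric space $U$. Under $u\in U$ the insurer retains the part $\Phi(z,u)\in[0,z]$ of a claim $z$ and pays the reinsurer at rate $\lambda_{t-}d(u)$. The function $\Phi$ is measurable, and both $\Phi$ and $d\ge0$ are continuous in $u$. The insurer collects premiums at rate $c_0+c_1\lambda_{t-}$, with $c_0,c_1\ge0$, and earns interest at rate $r\ge0$.

A strategy is any predictable $U$-valued process $(u_t)$. The corresponding wealth solves
$$dX_t=\big(rX_t+c_0+\lambda_t(c_1-d(u_t))\big)dt-\int\Phi(z,u_t)\,m^{(1)}(dt,dz),\qquad X_0=x\ge0.\tag{3.1}$$
With $\tau=\inf\{t:X_t<0\}$, put
$$\psi^u(x,\lambda)=\mathbf P_{x,\lambda}(\tau<\infty),\qquad \psi(x,\lambda)=\inf_{(u_t)}\psi^u(x,\lambda).$$
We omit the second argument when it equals $\lambda_0$. A *fixed treaty* is a constant strategy.

Conditionally on the past at a finite stopping time, the future is again of the form (3.1). A measurable lower bound for $\psi$ can therefore be applied at stopping times.

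For $r=0$ the generator under the treaty $u$ is
$$\begin{aligned}\mathcal L^uf={}&(c_0+\lambda(c_1-d(u)))f_x+\alpha(\beta-\lambda)f_\lambda\\&+\lambda\,\mathbb E[f(x-\Phi(Z,u),\lambda+\ell)-f]+\rho\,\mathbb E[f(x,\lambda+Y)-f].\end{aligned}$$
For $p=(\theta,b)$, it multiplies $e^{-\theta x+b\lambda}$ by $\lambda h(p,u)+G(p)$, where
$$h(p,u)=\theta(d(u)-c_1)-\alpha b+\mathbb E\big[e^{\theta\Phi(Z,u)+b\ell}\big]-1,$$
$$G(p)=G_0(b)-c_0\theta,\qquad G_0(b)=\alpha\beta b+\rho\,\mathbb E[e^{bY}-1].$$
Let $H(p)=\min_uh(p,u)$. Fix a measurable minimizer $u^*(p)$, and put
$$k_p(z)=e^{\theta\Phi(z,u^*(p))+b\ell(z)}.$$

**Assumption 3.1.**

(i) No treaty satisfies both $\Phi(Z,u)=0$ a.s. and $d(u)\le c_1$.

(ii) For all $p$ with $\theta>0$ and all $u\in U$,
$$\Delta_p(u):=d(u)-d(u^*(p))+\mathbb E\big[k_p\,(\Phi(Z,u)-\Phi(Z,u^*(p)))\big]\ge0.$$

Condition (i) excludes cheap full cover. Condition (ii) holds if $U$ is convex and $d,\Phi$ are convex in $u$. To see this, bound $d$ and $\Phi$ by their chords along the segment from $u^*(p)$ to $u$, and differentiate the resulting bound on $h$ at $u^*(p)$. Excess-of-loss treaties are treated in Section 6. Both conditions pass to any one-point menu $\{u\}$.

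**Lemma 3.2.**

*(a) $H$ is convex on $\{\theta\ge0\}$ and $C^1$ on $\{\theta>0\}$, where $\nabla H(p)=\nabla_ph(p,u^*(p))$. For $\theta>0$, every $p'=(\theta',b')$ and every $u$,*
$$\begin{aligned}&\theta'(d(u)-c_1)-\alpha b'+\mathbb E\big[k_p(1+\theta'\Phi(Z,u)+b'\ell-\log k_p)\big]-1\\&\qquad=H(p)+\nabla H(p)\cdot(p'-p)+\theta'\Delta_p(u).\end{aligned}\tag{3.2}$$

*(b) $H(\theta,b)\ge H(\theta,0)+H(0,b)$ for $\theta,b\ge0$. Moreover, $H(\theta,0)\ge c\theta$ for large $\theta$, and $H(0,b)<0$ for small $b>0$. If $n>0$, then $H(0,b)\ge e^{cb}$ for large $b$.*

*(c) For fixed $\theta>0$, both $\mathbb E[\ell^2k_p]$ and $d(u^*(p))$ are locally Lipschitz in $b$.*

*Proof.* (a) With $\nabla_ph(p,u^*(p))$ in place of $\nabla H(p)$, identity (3.2) follows by substitution. Since $e^v\ge k(1+v-\log k)$, its left side is at most $h(p',u)$. Thus $H$ has a supporting plane at $p$ on $\{\theta'\ge0\}$, and so it is convex. It is also touched from above at $p$ by the smooth function $h(\cdot,u^*(p))$. Hence it is differentiable, and therefore $C^1$.

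(b) The first inequality follows from $e^{v+v'}\ge e^v+e^{v'}-1$ for $v,v'\ge0$. The ratio $h((\theta,0),u)/\theta$ is nondecreasing in $\theta$ and continuous in $u$. It is eventually positive by Assumption 3.1(i), and compactness makes this uniform in $u$. The remaining claims follow from $H(0,b)=\mathbb E[e^{b\ell}]-1-\alpha b$.

(c) Write $k=k_p$ and $k'=k_{p'}$, with $p'=(\theta,b')$. Adding $\Delta_p(u^*(p'))\ge0$ and $\Delta_{p'}(u^*(p))\ge0$ gives the second inequality in
$$\mathbb E\frac{(k-k')^2}{k+k'}\le\mathbb E[(k-k')(\log k-\log k')]\le(b-b')\,\mathbb E[(k-k')\ell].$$
By Cauchy–Schwarz, the left side is locally at most $C|b-b'|^2$. A second application gives $\mathbb E[(1+\ell^2)|k-k'|]\le C|b-b'|$. Finally,
$$\theta d(u^*(p))=H(p)+\theta c_1+\alpha b+1-\mathbb E[k_p].\qquad∎$$

Suppose that $r=0$, $\theta>0$, $b\ge0$, $H(p)\le0$ and $G(p)\le0$. Then $e^{-\theta X_t+b\lambda_t}$ is a supermartingale under the fixed treaty $u^*(p)$. This gives the Lundberg inequality
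$$\psi^{u^*(p)}(x,\lambda)\le e^{-\theta x+b\lambda}.\tag{3.3}$$

For a first lower bound we use the equation that governs exponential-affine solutions of the exponential utility problem:
$$b'(t)=-H(\theta e^{-rt},b(t)),\qquad b(T)=0.\tag{3.4}$$
Call a pair of positive numbers $(\theta,T)$ *explosive* if the solution does not exist on all of $[0,T]$.

**Proposition 3.3.** *Let $n>0$ and $r\ge0$, and let $(\bar\theta,T)$ be explosive. For every $\theta'>\bar\theta$ there is $C$ such that*
$$\psi(x,\lambda)\ge e^{-\theta'x-C(1+\lambda)}\qquad\text{for all }x\ge0,\ \lambda\ge\lambda_-.$$

The proof is given in Appendix A.

## 4. The Hamilton–Jacobi–Bellman equation

In this section $r=0$ and $n>0$. We construct approximate solutions of $\inf_u\mathcal L^uf=0$. By Lemma 3.2(b),
$$\theta_c=\max\{\theta\ge0:\ H(\theta,b)\le0\text{ for some }b\ge0\}$$
is positive and finite.

**Assumption 4.1.** There is $b_c>0$ such that $H(\theta_c,b_c)\le0$, the function $H$ is $C^4$ near $p_c=(\theta_c,b_c)$, and $H_{bb}(p_c)>0$.

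Maximality of $\theta_c$ gives $H(p_c)=H_b(p_c)=0$. By convexity, $b_c$ is the only zero of $H(\theta_c,\cdot)$. Put
$$u_c=u^*(p_c),\qquad A=H_\theta(p_c),\qquad B=\tfrac12H_{bb}(p_c),\qquad \Sigma=\mathbb E[\ell^2k_{p_c}],$$
$$\kappa=\frac{2B}{\Sigma},\qquad c^*=\frac{G_0(b_c)}{\theta_c}.$$
We have $A>0$, because $0>H(0,b)\ge-A\theta_c$ for small $b>0$. We have $0<\kappa\le1$, because $\Sigma=h_{bb}(p_c,u_c)$ and $h(\cdot,u_c)$ touches $H$ from above at $p_c$. Thus $\kappa$ is the fraction of the curvature in $b$ that remains when the treaty is allowed to react.

For the rest of this section let $c_0>c^*$, and set
$$g=-G(p_c)=\theta_c(c_0-c^*)>0,\qquad g_1=G_0'(b_c)>0,\qquad K=3\Big(\frac{\pi^2g^2}{4AB}\Big)^{1/3}.$$

### 4.1. The profile

Define
$$J(w)=\int_0^\infty\frac{dt}{(1+2wt+t^2)^2},\qquad w>-1.$$
This is a smooth decreasing bijection onto $(0,\infty)$, as shown in Appendix A. Let $w(\cdot)$ be its inverse. For $x,\lambda>0$ put
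$$j=\frac{\sqrt{gB}}{A}\,\frac{x}{\lambda^{3/2}},\qquad w=w(j),\qquad \omega=\lambda^{-1/2}+\frac\lambda x.$$
The small parameter of the expansion is $\omega$, and its three terms are
$$\begin{aligned}V_0&=\frac{3gx}{A\lambda}(1-w^2)+2\sqrt{g\lambda/B}\;w,\\ V_1&=-\frac1{2\kappa}\log|\partial_x\partial_\lambda V_0|+a_1\lambda\,\partial_xV_0+a_2\log\lambda,\\ V_2&=\lambda^{-1/2}+\lambda^4x^{-3}-a_3x^{-1/3}.\end{aligned}$$
With $h_1=H_{\theta b}(p_c)$ and $h_3=H_{bbb}(p_c)/6$, the constants $a_1,a_2$ are given by
$$2Ba_1=h_1-h_3A/B,\qquad 2Ba_2=g_1+h_3g/B.$$
The constant $a_3>0$ is chosen in the next lemma. Finally, put
$$y=-\partial_\lambda V_0,\qquad \mathcal T=A\partial_x-2By\,\partial_\lambda.$$

**Lemma 4.2.**

*(a) We have $y=-\sqrt{g/(B\lambda)}\,w$ and $\partial_x\partial_\lambda V_0<0$. Moreover,*
$$A\partial_xV_0+By^2=\frac g\lambda,\qquad \mathcal TV_1=\frac\Sigma2\partial_\lambda^2V_0-h_3y^3-h_1y\,\partial_xV_0-\frac{g_1y}\lambda.\tag{4.1}$$

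*(b) For $q=0,1,2$ and $1\le i+k\le3$, we have $|\partial_x^i\partial_\lambda^kV_q|\le C\omega^{3i+2k+q-1}$.*

*(c) If $a_3$ is large enough, then $\mathcal TV_2\ge c\,\omega^4$.*

*(d) For fixed $\lambda$ and $x\to\infty$,*
$$V_0=Kx^{1/3}+O(1),\qquad V_1=\frac5{6\kappa}\log x+O(1),\qquad V_2=O(1).$$

*(e) Along a ray $\lambda=\delta x$, as $x\to\infty$,*
$$\frac{V_0}x\to\frac{A\delta^2}{4B},\qquad\frac{V_1}x\to-\frac{a_1A\delta^3}{4B},\qquad\frac{V_2}x\to\delta^4.$$

The proof is given in Appendix A. We fix $a_3$ as in (c).

### 4.2. The action of the generator

For $L\ge1$ and $N\in\mathbb R$, put $\bar x=x+L^2$, $\bar\lambda=\lambda+L$ and
$$W_N(x,\lambda)=\theta_cx-b_c\lambda+(V_0+V_1+NV_2)(\bar x,\bar\lambda).$$
From here to the end of Section 5.1, the functions $V_q$, $y$ and $\omega$ are evaluated at $(\bar x,\bar\lambda)$.

The *size* of a jump is $s=z+\ell(z)$ for a claim and $s=z$ for a shock. A jump is *small* if $s\le\bar\lambda^{1/2}$, and *large* otherwise. Let $\mathcal N^uW$ be the expression $e^W\mathcal L^ue^{-W}$, with the value of $e^{-W}$ after a large jump replaced by zero.

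**Proposition 4.3.** *Put*
$$M=-g\frac L{\bar\lambda}+N\Big(\lambda\,\mathcal TV_2-g_1\frac L{\bar\lambda}\,\partial_\lambda V_2\Big),\qquad E=\lambda\omega^4(1+|N|\omega)+\frac L{\bar\lambda}(\omega+|N|\omega^4).$$
*There are $\omega_0,C>0$, independent of $L$ and $N$, such that the following hold wherever $\lambda\ge0$, $\bar x>0$ and $\omega\le\omega_0$.*

*(i) If $\partial_xW_N\ge0$, then $\mathcal N^uW_N\ge M-CE$ for every $u\in U$.*

*(ii) If $|N|\omega^2\le1$ and $\hat u=u^*(\theta_c,b_c+y)$, then*
$$\mathcal N^{\hat u}W_N\le M+CE+CN^2\omega^6\big(\lambda+L/\bar\lambda\big).$$

*Proof.* Let $p=(\theta_c,b_c+y)$ and $p'=(\theta',b')=(\partial_xW_N,-\partial_\lambda W_N)$. Then
$$p'-p=\big(\partial_x(V_0+V_1+NV_2),\,-\partial_\lambda(V_1+NV_2)\big)=O(\omega^2+|N|\omega^3).$$
Along a small jump, $\omega$ changes by a bounded factor. By Taylor's formula and Lemma 4.2(b), a small claim increases $-W_N$ by
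$$v=\theta'\Phi(z,u)+b'\ell(z)-\tfrac12\ell(z)^2\partial_\lambda^2V_0+O\big((\omega^4+|N|\omega^5)(1+s)^3\big).$$
A small shock increases it by $v=b'z+O((\omega^3+|N|\omega^5)z^2)$.

Write $e^v=ke^\zeta$, with $k=k_p(z)$ for claims and $k=e^{(b_c+y)z}$ for shocks. We first compute $\mathcal N^uW_N$ with $e^\zeta$ replaced by $1+\zeta$. The explicit terms may then be integrated over all jumps. By Assumption 2.1, this changes each integral by $O((1+|N|\omega^3)\bar\lambda^{-2})$, and $\bar\lambda^{-2}\le\omega^4$.

By (3.2) and Lemma 3.2(c), the terms carrying the factor $\lambda$ contribute $\lambda$ times
$$\theta'\Delta_p(u)+H(p)+\nabla H(p)\cdot(p'-p)-\tfrac\Sigma2\partial_\lambda^2V_0+O(\omega^4+|N|\omega^5).$$
Insert the expansions
$$H(p)=By^2+h_3y^3+O(\omega^4),\quad H_\theta(p)=A+h_1y+O(\omega^2),\quad H_b(p)=2By+O(\omega^2).$$
By (4.1), the coefficient of $\lambda$ becomes
$$\theta'\Delta_p(u)+\frac{g-g_1y}{\bar\lambda}+N\mathcal TV_2+O(\omega^4+|N|\omega^5).$$
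The remaining terms contribute
$$G(p)+\nabla G(p)\cdot(p'-p)+O(\omega^3+|N|\omega^5)=-g+g_1y-Ng_1\partial_\lambda V_2+O(\omega^2+|N|\omega^4).$$
Split the last expression according to $1=L/\bar\lambda+\lambda/\bar\lambda$, and use $\lambda/\bar\lambda\le\lambda\omega^2$. The total is
$$\lambda\theta'\Delta_p(u)+M+O(E).$$
Since $e^\zeta\ge1+\zeta$ and $\Delta_p\ge0$, this proves (i).

For $u=\hat u$ we have $\Delta_p(u)=0$ and $\zeta=O((\omega^2+|N|\omega^3)(1+s)^3)$. Also $|\zeta|\le Cs$, because $|N|\omega^2\le1$ bounds the gradient of $W_N$ along the jump. Since $e^\zeta-1-\zeta\le\zeta^2e^{|\zeta|}$, restoring $e^\zeta$ adds at most $C(\lambda+1)(\omega^4+N^2\omega^6)$. As $\lambda+1\le2\lambda+L/\bar\lambda$, this proves (ii). ∎

## 5. The minimal ruin probability

### 5.1. Above the critical premium

**Theorem 5.1.** *Let $r=0$ and $n>0$. Suppose that Assumptions 2.1, 3.1 and 4.1 hold and that $c_0>c^*$. Then*
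$$\psi(x)\asymp x^{-5/(6\kappa)}\exp\big(-\theta_cx-Kx^{1/3}\big),\qquad x\to\infty.\tag{5.1}$$
*For suitable $L,\delta>0$ and $u_\circ\in U$, independent of $x$, the same order is attained by the following strategy. Use*
$$u_t=u^*\big(\theta_c,\ b_c-\partial_\lambda V_0(X_{t-}+L^2,\lambda_{t-}+L)\big)\tag{5.2}$$
*until ruin or until $\lambda_t+L$ first exceeds $\delta(X_t+L^2)$, and use $u_\circ$ from then on.*

*Proof.* By Lemma 4.2(d), $e^{-W_N(x,\lambda_0)}$ has the order (5.1) for any fixed $L$ and $N$. We compare $\psi$ with such functions, choosing $L,N,\delta$ separately for the two bounds.

Let
$$\mathcal C_\delta=\{(x,\lambda):\lambda\ge0,\ \bar\lambda\le\delta\bar x\},\qquad\mathcal D=\mathcal C_\delta\cap\{x\ge0\},$$
and let $\sigma$ be the exit time from $\mathcal D$. The point $(x,\lambda_0)$ lies in $\mathcal D$ for large $x$. On $\mathcal C_{2\delta}$ we have $\omega\le L^{-1/2}+2\delta$. If $L$ is large and $\delta$ is small, small jumps from $\mathcal D$ land in $\mathcal C_{2\delta}$. When $\sigma<\infty$, either $\sigma=\tau$, or the state at time $\sigma$ satisfies $x\ge0$ and $\bar\lambda\ge\delta\bar x$.

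*Step 1: a subsolution.* Take $L$ large, and set
$$N=\frac{12g}{g_1}L^{3/2},\qquad N\delta^4=\frac{\theta_c}6,\qquad W=W_N.$$
In Steps 1 and 2, $o(1)$ refers to $L\to\infty$, uniformly in the state. In particular, $\delta=o(1)$ and $\omega=o(1)$ on $\mathcal C_{2\delta}$.

On $\mathcal D$ we have $\partial_xW\ge\theta_c-3N\delta^4-o(1)>0$, so Proposition 4.3(i) applies.

If $\lambda\ge L$, then $1/\bar\lambda\le2\lambda\omega^4$ and $1\le2\lambda\omega^2$. By Lemma 4.2(b) and (c),
$$M-CE\ge\lambda\omega^4(cN-CL-CN\omega)\ge0.$$

If $\lambda<L$, then $\bar x\ge L^2$ gives $\omega\le2L^{-1/2}$ and
$$-\partial_\lambda V_2=\tfrac12\bar\lambda^{-3/2}-4(\bar\lambda/\bar x)^3\ge\tfrac16L^{-3/2}.$$
Therefore
$$M-CE\ge\lambda\omega^4(cN-C-CN\omega)+\frac L{\bar\lambda}\big(-g+2g-o(1)\big)\ge0.$$
Consequently $f=e^{-W}\mathbf 1_{\mathcal C_{2\delta}}$ satisfies $\mathcal L^uf\ge0$ on $\mathcal D$ for every $u$.

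*Step 2: its boundary values.* On $\mathcal C_{2\delta}$ the definitions and Lemma 4.2 give $|V_0|\le C\omega\bar x$ and $V_1\ge-C\bar\lambda$. Thus
$$W\ge(\theta_c-o(1))\bar x+N\bar\lambda^4\bar x^{-3}-C_L,$$
where $C_L$ depends on $L$. Hence $f$ is bounded, and $\sup_\lambda f(x,\lambda)\to0$ as $x\to\infty$. Where $x\ge0$ and $\delta\bar x\le\bar\lambda\le2\delta\bar x$, we obtain
$$W\ge\big(\tfrac76\theta_c-o(1)\big)\bar x-C_L.$$

For $\theta>\theta_c$, the function $H(\theta,\cdot)$ is positive on $[0,\infty)$ and grows at least exponentially. So $(\theta,T)$ is explosive for large $T$, and Proposition 3.3 yields
$$\psi(x,\lambda)\ge\exp\big(-\tfrac{13}{12}\theta_cx-C(1+\lambda)\big),$$
with $C$ independent of $L$. Since $\lambda=o(1)\bar x$ on $\mathcal C_{2\delta}$, we can fix $L$ so large that the right side is at least $cf$ on $\{x\ge0,\ \bar\lambda\ge\delta\bar x\}$.

*Step 3: the lower bound.* Fix any strategy. For $k>x$, let $\sigma_k$ be the minimum of $\sigma$ and the first time $X$ reaches $k$. The set $\mathcal D\cap\{x\le k\}$ is bounded, so $\sigma_k<\infty$ a.s. by Lemma 2.2.

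By Step 1, $f(X,\lambda)$ stopped at $\sigma_k$ is a bounded submartingale. By Step 2,
$$f(X_\sigma,\lambda_\sigma)\le C\,\mathbf P(\tau<\infty\mid\mathcal F_\sigma)\quad\text{on }\{\sigma<\infty\}.$$
Hence
$$f(x,\lambda_0)\le C\psi^u(x)+\sup_\lambda f(k,\lambda).$$
Let $k\to\infty$. Since $C$ does not depend on the strategy, this proves the lower bound in (5.1).

*Step 4: a supersolution in the cone.* Now take $N$ large, $\delta=N^{-2/3}$, $L\ge\delta^{-2}$ and $W=W_{-N}$. On $\mathcal C_{2\delta}$ we have $\omega\le3\delta$ and $N\omega^2\le9N^{-1/3}$. So the gradient of $W$ is bounded there, uniformly in $N$ and $L$. For large $N$, Proposition 4.3(ii) gives
$$\mathcal N^{\hat u}W\le-\lambda\omega^4-\frac g2\,\frac L{\bar\lambda}\qquad\text{on }\mathcal D.\tag{5.3}$$

*Step 5: continuation outside the cone.* Put $\eta=A\delta/(2B)$. By the implicit function theorem there is $\epsilon=A\delta^2/(4B)+O(\delta^3)$ such that $p_\circ=(\theta_c-\epsilon,b_c-\eta)$ satisfies $H(p_\circ)=0$. For large $N$ both coordinates of $p_\circ$ are positive, and $G(p_\circ)<0$. Put
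$$u_\circ=u^*(p_\circ),\qquad W_\circ=\theta_cx-b_c\lambda+\eta\bar\lambda-\epsilon\bar x.$$
By (3.3), $\psi^{u_\circ}$ is at most a constant times $e^{-W_\circ}$.

On the ray $\bar\lambda=\delta\bar x$, the difference $W_\circ-W$ is a function of $\bar x$ that does not involve $L$. By Lemma 4.2(e),
$$\frac{W_\circ-W}{\bar x}\longrightarrow N\delta^4+O(\delta^3)=\delta^{5/2}+O(\delta^3).$$
Fix $N$ large. For all large $L$ we then have
$$W_\circ-W\ge\tfrac12\delta^{3/2}\bar\lambda\qquad\text{when }\bar\lambda=\delta\bar x\ge L.\tag{5.4}$$

Define $f=e^{-W}$ on $\mathcal C_\delta$ and $f=e^{-W_\circ}$ elsewhere. Consider a jump of size $s$ from $\xi\in\mathcal D$ to $\xi'$. If it leaves $\mathcal C_\delta$, the segment from $\xi$ to $\xi'$ crosses the ray at an intensity no smaller than that of $\xi$. By (5.4) and the gradient bounds,
$$\log f(\xi')\le-W(\xi)+Cs-\tfrac12\delta^{3/2}\bar\lambda.$$
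Hence $f(\xi')\le f(\xi)e^{Cs}$ for every jump. If $L$ is large, then also $f(\xi')\le e^{-W(\xi')}$ for every small jump.

By Assumption 2.1, the large jumps contribute at most
$$C(\lambda+1)\bar\lambda^{-3}\le CL^{-1}\big(\lambda\omega^4+L/\bar\lambda\big)$$
to $\mathcal L^{\hat u}f/f$. In view of (5.3), we can fix $L$ so that $\mathcal L^{\hat u}f\le0$ on $\mathcal D$.

*Step 6: the upper bound.* By Lemma 3.2(c), the feedback (5.2) gives a locally Lipschitz differential equation between jumps. So it defines a strategy. Under this strategy, $f(X,\lambda)$ stopped at $\sigma$ is a nonnegative supermartingale.

On $\{x\le0\}$ we have $f\ge c$. Indeed, $\mathcal C_\delta\cap\{x\le0\}$ is compact, and $p_\circ$ has positive coordinates. On $\{\bar\lambda\ge\delta\bar x\}$ we have $f\ge e^{-W_\circ}$ by (5.4). On $\{\sigma<\infty\}$, the conditional probability of ruin given $\mathcal F_\sigma$ is therefore at most $Cf(X_\sigma,\lambda_\sigma)$. Optional stopping bounds the ruin probability by $Cf(x,\lambda_0)$, which has the order (5.1). ∎

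**Remark 5.2.** Since $J(0)=\pi/4$, the correction $y$ in (5.2) is positive exactly when
$$\bar\lambda^{3/2}<\frac{4\sqrt{gB}}{\pi A}\,\bar x.$$
In the examples of Section 6, the retention $u^*$ decreases with $b$ near $p_c$. So the strategy cedes more than $u_c$ while the intensity is below a multiple of $x^{2/3}$, and less than $u_c$ once it is above that level.

### 5.2. The Cox model and premiums below the threshold

The net profit condition requires that, for some $u\in U$,
$$c_0>\big(\mathbb E[\Phi(Z,u)]+d(u)-c_1\big)\,\frac{\alpha\beta+\rho\,\mathbb E[Y]}{\alpha(1-n)}.\tag{5.5}$$

**Theorem 5.3.** *Let $r=0$, and let Assumptions 2.1 and 3.1 and condition (5.5) hold. Suppose either that $n=0$, or that $n>0$, Assumption 4.1 holds and $c_0<c^*$. Then there is $p=(R,b)$ with $R>0$, $b\ge0$ and $H(p)=G(p)=0$, and*
$$ce^{-Rx}\le\psi(x)\le\psi^{u^*(p)}(x)\le e^{b\lambda_0}e^{-Rx},\qquad x\ge0.$$

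The proof is given in Appendix A.

### 5.3. A positive interest rate

Let $r>0$ and $R_0=\max\{\theta\ge0:H(\theta,0)\le0\}$. For $s_0>R_0$, let $\varphi_{s_0}$ solve
$$rs\,\varphi'(s)=H(s,\varphi(s)),\qquad\varphi(s_0)=0,\tag{5.6}$$
on its maximal interval $[s_0,\gamma(s_0))$. Since $H(s,0)>0$ for $s>R_0$, these solutions are nonnegative, and they increase as $s_0$ decreases. Put
$$\gamma=\lim_{s_0\downarrow R_0}\gamma(s_0).$$
This number does not depend on $c_0$, $\beta$, $\lambda_0$ or the external shocks.

**Theorem 5.4.** *Let $r>0$, and let Assumptions 2.1 and 3.1 hold. Then*
$$\lim_{x\to\infty}x^{-1}\log\psi(x)=-\gamma.$$
*Moreover, $\gamma>R_0$, and $\gamma<\infty$ if and only if $n>0$.*

*Proof.* If $R_0>0$, then $\gamma>R_0$ by continuous dependence on the initial point. Suppose that $R_0=0$. Since $n<1$, there is $C$ such that $H(s,Cs)<0$ for small $s>0$. Hence $\varphi_{s_0}(s)\le Cs$ on a fixed neighbourhood of zero, and again $\gamma>R_0$.

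For $n=0$, equation (5.6) is linear, so $\gamma=\infty$. For $n>0$, Lemma 3.2(b) gives $H(s,b)\ge e^{cb}$ for all $b\ge0$ once $s$ is large, so $\gamma<\infty$.

The limit $\varphi=\lim_{s_0\downarrow R_0}\varphi_{s_0}$ is finite on $(R_0,\gamma)$. For $n=0$ this follows from linearity. For $n>0$, if $\varphi_{s_0}(s)\to\infty$, the exponential growth of $H$ would force $\gamma(s_0)\to s$. Thus $\varphi$ solves the differential equation in (5.6) on $(R_0,\gamma)$, and $\varphi(R_0+)=0$. Extend it by zero to $[0,R_0]$, where $H(s,0)\le0$.

Given $0<\theta<\gamma$, put $b(t)=\varphi(\theta e^{-rt})$ and $p_t=(\theta e^{-rt},b(t))$. Then
$$0\le b(t)\le Ce^{-rt},\qquad b'(t)+H(p_t)\le0\ \text{ a.e.}$$
Under the strategy $u^*(p_t)$, the process
$$\exp\Big(-\theta e^{-rt}X_t+b(t)\lambda_t-\int_0^tG_0(b(s))\,ds\Big)$$
is a supermartingale. At ruin it is bounded below by a positive constant. Hence $\psi(x)\le Ce^{-\theta x}$.

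If $n>0$, the pair $\big(\gamma(s_0),\,r^{-1}\log(\gamma(s_0)/s_0)\big)$ is explosive for every $s_0>R_0$. Proposition 3.3 gives the matching lower bound. ∎

## 6. Comparison results and standard reinsurance contracts

**Corollary 6.1.** *Let $u$ be a fixed treaty.*

*(a) In the setting of Theorem 5.1, there is $c>0$ such that, for large $x$,*
$$\frac{\psi^u(x)}{\psi(x)}\ge c\,x^{\frac56(\frac1\kappa-1)}\exp\big((1-\kappa^{1/3})Kx^{1/3}\big).$$
*For $u=u_c$ the two sides have the same order. In particular, some fixed treaty is optimal up to a bounded factor if and only if $\kappa=1$.*

*(b) In the setting of Theorem 5.4, let $n>0$ and let $\ell$ be bounded. Then $\psi^u(x)/\psi(x)$ grows exponentially, unless $u$ minimizes $h((s,\varphi(s)),\cdot)$ for every $s\in(R_0,\gamma)$.*

*Proof.* (a) The menu $\{u_c\}$ satisfies Assumption 4.1 with the same $p_c$, $A$ and $g$, and with $B/\kappa$ in place of $B$. Its curvature ratio is one. Theorem 5.1 for this menu gives
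$$\psi^{u_c}(x)\asymp x^{-5/6}\exp\big(-\theta_cx-\kappa^{1/3}Kx^{1/3}\big).$$

Suppose that $h(p_c,u)=0$. Then (3.2) with $p=p'=p_c$ and strict convexity of the exponential show that $\Phi(Z,u)=\Phi(Z,u_c)$ a.s. and $d(u)=d(u_c)$. Thus $\psi^u=\psi^{u_c}$.

Otherwise $h((\theta,b),u)>0$ for all $\theta\ge\theta_c$ and $b\ge0$. The critical exponent of the menu $\{u\}$ is then smaller than $\theta_c$. As in Step 2 above, Proposition 3.3 gives $\psi^u(x)\ge ce^{-\theta'x}$ for some $\theta'<\theta_c$.

(b) Let $\varphi^u$ and $\gamma^u$ belong to the menu $\{u\}$. Since $h(\cdot,u)\ge H$, we have $\varphi^u\ge\varphi$ and $\gamma^u\le\gamma$. If $\gamma^u<\gamma$, Theorem 5.4 gives exponential growth of the ratio. Suppose therefore that $\gamma^u=\gamma$.

For large $b$, the inverse functions $s_u(b)\le s(b)$ satisfy
$$s'=\frac{rs}{H(s,b)},\qquad s_u'\le\frac{rs_u}{H(s_u,b)}.$$
Let $\ell^*$ be the essential supremum of $\ell(Z)$. For $s$ near $\gamma$ and large $b$, we have $|H_\theta|\le Ce^{b\ell^*}$ and $H\ge ce^{3b\ell^*/4}$. Hence
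$$(s-s_u)'\ge-Ce^{-b\ell^*/2}(s-s_u).$$
Since $s-s_u\to0$, Gronwall's inequality forces $s=s_u$ for large $b$.

Similarly, $(\varphi^u-\varphi)'\ge-C(\varphi^u-\varphi)$ on compact subsets of $(R_0,\gamma)$. This nonnegative difference vanishes near $\gamma$, so it vanishes on the whole interval. Comparing the two differential equations gives $h((s,\varphi(s)),u)=H(s,\varphi(s))$ there. ∎

We now check the assumptions for the usual contracts. Write $\mu=\mathbb E[Z]$ and $k=k_{p_c}$. Two observations will be used.

- Suppose that $c_1\le\mu$ and that $d(u)+\mathbb E[\Phi(Z,u)]\ge\mu$ for all $u$. By Assumption 3.1(i), $H(\theta,0)>0$ for all $\theta>0$. So any $b_c\ge0$ with $H(\theta_c,b_c)\le0$ is positive.
- If $b_c>0$, then $H_b(p_c)=0$, that is, $\mathbb E[\ell k]=\alpha$.

### 6.1. Proportional reinsurance

Let $\Phi(z,u)=uz$ on $U=[0,1]$. The expected value principle and the variance principle give, respectively,
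$$d(u)=(1+\theta_R)\mu(1-u),\qquad d(u)=\mu(1-u)+\eta_R\,\mathbb E[Z^2](1-u)^2,$$
with loadings $\theta_R,\eta_R>0$. We assume $d(0)>c_1$, so that Assumption 3.1 holds.

**Proposition 6.2.** *Let $n>0$.*

*(a) Let $r>0$ and let $\ell$ be bounded. Under either principle, $\psi^u/\psi$ grows exponentially for every fixed treaty $u$.*

*(b) Suppose that $\theta_c$ is attained at some $b_c>0$ with $0<u_c<1$. Under the expected value principle, suppose also that $\ell(Z)$ is not a.s. proportional to $Z$. Then Assumption 4.1 holds, and*
$$\kappa=1-\frac{\mathbb E[Z\ell k]^2}{\mathbb E[\ell^2k]\,\big(\mathbb E[Z^2k]+d''(u_c)/\theta_c\big)}\in(0,1).$$

*(c) Under the variance principle, the hypotheses of (b) hold if $c_1\le\mu$, the function $\ell$ is constant or linear, and*
$$n\big(1+2\eta_R\,\mathbb E[Z^2]/\mu\big)>1.$$

*Proof.* For $\theta>0$ the function $h$ is strictly convex in $u$, and
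$$h_u=\theta\big(d'(u)+\mathbb E[Ze^{\theta uZ+b\ell}]\big).$$
Thus $u^*(p)=0$ if and only if $\mathbb E[Ze^{b\ell}]\ge-d'(0)$.

(a) Since $-d'(0)>\mu$, this inequality fails for small $b$ and holds for large $b$. The function $\varphi$ takes all positive values, so Corollary 6.1(b) applies to every $u$.

(b) By the implicit function theorem, $H$ is smooth near $p_c$ and $H_{bb}=h_{bb}-h_{bu}^2/h_{uu}$. This gives the formula. The fraction in it is positive, and it is less than one by Cauchy–Schwarz.

(c) The first observation gives $b_c>0$. Since $d'(1)=-\mu$, we have $h_u(p_c,1)>0$, and so $u_c<1$. If $u_c=0$, then $\mathbb E[\ell k]=\alpha$ gives $\mathbb E[Ze^{b_c\ell}]=\mu/n<-d'(0)$, a contradiction. ∎

### 6.2. Excess-of-loss reinsurance

Let $\Phi(z,u)=z\wedge u$ on $U=[0,\infty]$, and let $d(u)=(1+\theta_R)\,\mathbb E[(Z-u)^+]$.

**Proposition 6.3.** *Let $\ell\equiv a>0$ and $c_1\le\mu$. Let $Z$ have a smooth positive density on $(0,\infty)$. If $n(1+\theta_R)>1$, then Assumptions 3.1 and 4.1 hold, and*
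$$\kappa=1-n(1+\theta_R)\,\mathbf P(Z>u_c)\in(0,1).$$

*Proof.* Assumption 3.1(i) holds because $d(0)>\mu$. Take
$$u^*(p)=\big(\log(1+\theta_R)-ab\big)^+/\theta.$$
Then
$$\Delta_p(u)=\mathbb E\big[(k_p-1-\theta_R)(Z\wedge u-Z\wedge u^*(p))\big].$$
If $u^*(p)=0$, both factors are nonnegative. Otherwise the first factor vanishes on $\{Z\ge u^*(p)\}$, and both are nonpositive on the complement. Thus $\Delta_p\ge0$, and convexity of the exponential shows that $u^*(p)$ is a minimizer.

By the two observations, $b_c>0$ and $\mathbb E[k]=1/n<1+\theta_R$. Hence $0<u_c<\infty$, and $H$ is smooth near $p_c$. There,
$$H_b=a\,\mathbb E\big[e^{\theta Z+ab}\wedge(1+\theta_R)\big]-\alpha.$$
So $H_{bb}(p_c)=a^2\,\mathbb E[k\mathbf 1_{\{Z<u_c\}}]>0$, while $\Sigma=a^2/n$. The formula follows. ∎

## Appendix A. Technical proofs

### A.1. A change of measure

Let $p_t=(\theta_t,b_t)$ be deterministic and continuous, with $\theta_t>0$. Let $\mathbf Q$ be the law under which the compensators are
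$$\lambda_{t-}k_{p_t}(z)F^{(1)}(dz)dt\qquad\text{and}\qquad\rho e^{b_tz}F^{(2)}(dz)dt.$$
The jump rates are affine in $\lambda$ and the jump sizes have all moments. So there is no explosion, $\lambda_t$ has locally bounded moments, and $\mathbf Q$ is equivalent to $\mathbf P$ on each $\mathcal F_t$.

By Lemma 3.2(a), under $\mathbf Q$ and any strategy,
$$\lambda\ \text{ has drift }\ \lambda H_b+G_b,\qquad X\ \text{ has drift }\ rX+c_0-\lambda\big(H_\theta+\Delta_{p_t}(u_t)\big),\tag{A.1}$$
with $H$ and $G$ evaluated at $p_t$.

We have $\mathbb E[k_p\log k_p-k_p+1]=p\cdot\nabla H-H$, and similarly for the shocks. By the likelihood formula for point processes, the relative entropy of $\mathbf Q$ with respect to $\mathbf P$ up to a bounded stopping time $\sigma$ is
$$\mathrm{Ent}_\sigma=\mathbb E^{\mathbf Q}\int_0^\sigma\big[\lambda_t(p_t\cdot\nabla H-H)+p_t\cdot\nabla G-G\big]dt.\tag{A.2}$$
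For $S\in\mathcal F_\sigma$, restricting the entropy to the partition $\{S,S^c\}$ gives the standard bound
$$\mathbf Q(S)\log\mathbf P(S)\ge-\mathrm{Ent}_\sigma-\log2.\tag{A.3}$$

### A.2. Proof of Proposition 3.3

Fix $T$. The set of nonexplosive $\theta$ is open. It contains all small $\theta$, because $H(0,b)<0$ for some $b>0$. Let $\theta^*\le\bar\theta$ be the smallest explosive value.

For large $|b|$ we have $H>0$, uniformly for bounded $\theta$. So an upper bound on $b(0)$ bounds the whole solution of (3.4). It follows that $b(0)\to\infty$ as $\theta\uparrow\theta^*$, since otherwise a subsequence would converge to a solution for $\theta^*$. We can therefore choose $\theta<\theta^*$ such that $b(0)\ge0$ and $D=\partial_\theta b(0)$ is as large as we wish.

Put $p_t=(\theta e^{-rt},b(t))$ and $\pi(t)=\exp\int_0^tH_b(p_s)ds$. Differentiating (3.4) in $\theta$ gives
$$D=\int_0^Te^{-rt}H_\theta(p_t)\pi(t)\,dt.$$

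Start the intensity from a large value $\lambda$, and use the measure $\mathbf Q$ associated with $(p_t)$. By (A.1), on $[0,T]$ the variable $\lambda_t$ has mean $\lambda\pi(t)+O(1)$ and variance $O(\lambda)$. Moreover,
$$x-e^{-rT}X_T\ge\int_0^Te^{-rt}\big(\lambda_tH_\theta(p_t)-c_0\big)dt+M_T,$$
where $M_T$ has mean zero and variance $O(\lambda)$, uniformly over strategies. Fix $0<\epsilon<1/2$. Then $\mathbf Q(X_T<0)\to1$ as $\lambda\to\infty$, uniformly over strategies and over $x\le(1-\epsilon)D\lambda$.

Since $(b\pi)'=(bH_b-H)\pi$, formula (A.2) gives
$$\mathrm{Ent}_T=\lambda(\theta D-b(0))+O(1).$$
By (A.3), there is $\lambda_1\ge1$ such that
$$\log\psi(x,\lambda)\ge-(1+\epsilon)\theta D\lambda\qquad\text{if }\lambda\ge\lambda_1,\ \ x\le(1-\epsilon)D\lambda.\tag{A.4}$$

Now take any initial state. Assume $D\ge e^{r\epsilon}(c_0+c_1)$, and put
$$\Lambda=\lambda_1+\frac{e^{r\epsilon}x}{(1-2\epsilon)D}.$$
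If $\lambda\ge\Lambda$, then (A.4) already gives the claim. Otherwise, on the event of Lemma 2.2,
$$X_\sigma\le e^{r\epsilon}\big(x+\epsilon(c_0+c_1\Lambda)\big)\le(1-\epsilon)D\Lambda.$$
Unless ruin has already occurred, (A.4) applies at time $\sigma$. Hence
$$\log\psi(x,\lambda)\ge-C_\epsilon\Lambda-(1+\epsilon)\theta D(\Lambda+a').$$
The coefficient of $-x$ on the right is
$$\frac{e^{r\epsilon}\big((1+\epsilon)\theta+C_\epsilon/D\big)}{1-2\epsilon}.$$
It is less than $\theta'$ if we first take $\epsilon$ small and then $D$ large. ∎

### A.3. Proof of Lemma 4.2

Let $P=1+2wt+t^2$. Then $J'=-4\int_0^\infty tP^{-3}dt<0$, and
$$\frac d{dt}\frac{1+wt}{P^2}=-\frac{3w}{P^2}-\frac{4(1-w^2)t}{P^3}.$$
Integrating in $t$ gives $(1-w^2)J'=3wJ-1$. Consequently,
$$(1-w^2)^{3/2}J(w)=\int_w^1\sqrt{1-t^2}\,dt\qquad\text{for }|w|<1.$$
Rescaling $t$ shows that $wJ(w)\to1/2$ as $w\to\infty$. Thus $J$ maps $(-1,\infty)$ onto $(0,\infty)$. Its inverse satisfies $w'<0$ and
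$$(3jw-1)w'=1-w^2,\tag{A.5}$$
$$jw\to\tfrac12\quad(j\to0),\qquad 1-w^2=\Big(\frac\pi{2j}\Big)^{2/3}\big(1+O(1/j)\big)\quad(j\to\infty).\tag{A.6}$$

(a) Put $P_1=g(1-w^2)/(A\lambda)$ and $P_2=\sqrt{g/(B\lambda)}\,w$, so that $V_0=3xP_1+2\lambda P_2$. By (A.5),
$$\partial_\lambda P_1=\partial_xP_2=\frac{g\,w'}{A\lambda^2}<0.$$
Under the scaling $(x,\lambda)\mapsto(t^3x,t^2\lambda)$, the functions $P_1$ and $P_2$ have degrees $-2$ and $-1$. Euler's identity then gives $\partial_xV_0=P_1$ and $\partial_\lambda V_0=P_2$. The first equation in (4.1) follows.

Differentiating that equation in $x$, and then in $\lambda$, gives
$$\mathcal T\partial_xV_0=0,\qquad\mathcal T\log|\partial_x\partial_\lambda V_0|=-2B\,\partial_\lambda^2V_0.$$
Therefore
$$\mathcal TV_1=\tfrac\Sigma2\partial_\lambda^2V_0-2By\big(a_1\partial_xV_0+a_2/\lambda\big).$$
Substituting $a_1$, $a_2$ and $By^2=g/\lambda-A\partial_xV_0$ gives the second equation in (4.1).

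(b) Let $\mathsf D=j\,d/dj$. We claim that
$$\mathsf D^iw=O(1+1/j)\quad(i\ge0),\qquad\mathsf D^i\log|w'|=O(1)\quad(i\ge1).\tag{A.7}$$
Only the two ends of $(0,\infty)$ need attention.

For large $j$, put $v=1/j$. By (A.5),
$$\mathsf Dw=\frac{1-w^2}{3w-v},\qquad\mathsf Dv=-v.$$
So $\mathsf D$ acts as a smooth vector field near $(w,v)=(-1,0)$. The function
$$\mathsf D\log|w'|=-\frac{2w}{3w-v}-1-\mathsf D\log|3w-v|$$
is smooth there too. This proves (A.7) for large $j$.

For small $j$, put $v=jw$. Then
$$\mathsf Dv=v+\frac{j^2-v^2}{3v-1},\qquad\mathsf Dj=j,\qquad w'=j^{-2}\,\frac{j^2-v^2}{3v-1}.$$
So $\mathsf D$ is a smooth vector field near $(v,j)=(1/2,0)$, and the last fraction does not vanish there. This proves (A.7) for small $j$.

Now $\omega$ is comparable to $\lambda^{-1/2}(1+1/j)$. Apply any product of the operators $x\partial_x$ and $\lambda\partial_\lambda$. By (A.7), the result is

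- $O(\omega)$ for $\partial_\lambda V_0$;
- $O(\omega^2)$ for $\partial_xV_0$;
- $O(\lambda\omega^2)$ for $V_1$, provided the product is not empty.

Combine these bounds with $\lambda^{-1}\le\omega^2$, $\lambda/x\le\omega$ and $x^{-1}\le\omega^3$. This proves (b) for $q=0,1$. The same three inequalities give it directly for $q=2$.

(c) We compute
$$\mathcal T\big(\lambda^{-1/2}+\lambda^4x^{-3}\big)=-\sqrt{gB}\,w\lambda^{-2}+A(8jw-3)(\lambda/x)^4.$$
Divided by $\omega^4$, this is a continuous function of $j$ alone. By (A.6), it tends to $A$ at zero and to $\sqrt{gB}$ at infinity. Also $\mathcal T(-x^{-1/3})/\omega^4$ is a positive continuous function of $j$. A large multiple of the second function, added to the first, is therefore bounded below by a positive constant.

(d), (e) These follow from (A.6) and the definitions. For the logarithmic term of $V_1$, note that by (A.5) and (A.6), $|w'|$ is of order $j^{-5/3}$ at infinity and of order $j^{-2}$ at zero. ∎

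### A.4. Proof of Theorem 5.3

*The Lundberg root.* Set $\theta_c=\infty$ if $n=0$. For $0<\theta<\theta_c$, the function $H(\theta,\cdot)$ takes negative values. For $n=0$ this is clear, and for $n>0$ it follows from convexity and Lemma 3.2(b). Let $b_-(\theta)$ be its smallest zero. Then $H_b<0$ there, and $b_-$ is convex and $C^1$. So $\Gamma=G_0\circ b_-$ is convex and $C^1$.

Take $u$ as in (5.5), and take $v$ slightly larger than
$$\frac{\mathbb E[\Phi(Z,u)]+d(u)-c_1}{\alpha(1-n)}.$$
For small $\theta$ we have $h((\theta,v\theta),u)<0$, and hence $\Gamma(\theta)\le G_0(v\theta)<c_0\theta$.

At the other end, if $n=0$, then $b_-(\theta)=H(\theta,0)/\alpha\ge c\theta$ for large $\theta$. So $\Gamma(\theta)/\theta\to\infty$. If $n>0$, then $b_-(\theta)\to b_c$ and $\Gamma(\theta)/\theta\to c^*>c_0$ as $\theta\uparrow\theta_c$.

Thus $\Gamma(R)=c_0R$ for some $R\in(0,\theta_c)$, and convexity gives $\Gamma'(R)>c_0$. At $p=(R,b)$ with $b=b_-(R)$, we have
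$$b\ge0,\qquad H=G=0,\qquad H_b<0,\qquad H_\theta G_b>c_0|H_b|.$$
The upper bound in the theorem is (3.3).

*The lower bound.* Use the measure $\mathbf Q$ associated with $p_t\equiv p$. All constants below are independent of $x$, $t$ and the strategy. Choose $a$ with $c_0/G_b<a<H_\theta/|H_b|$. By (A.1), the process $\xi_t=X_t-a\lambda_t$ has drift at most $-c(1+\lambda_t)$.

Let $S_t=\exp(\eta(\lambda_t-\epsilon X_t))$, with $\epsilon,\eta>0$ small. The drift of $X$ is $O(1+\lambda_t)$, and $H_b<0$. So $S$ has drift at most $S_t(C-c\lambda_t)$. For some $L$, this is at most $Ce^{-\eta\epsilon X_t}\mathbf 1_{\{\lambda_t\le L\}}$.

Next let $\phi(\xi)=\tanh(\eta'\xi)$, with $0<2\eta'\le\eta\epsilon$. We have
$$|\phi''(\xi+s)|\le2\eta'e^{2\eta'|s|}\phi'(\xi).$$
For small $\eta'$, the process $\phi(\xi_t)$ therefore has drift at most $-c\phi'(\xi_t)$. Since $\phi$ is bounded,
$$\mathbb E^{\mathbf Q}\int_0^\infty\phi'(\xi_t)\,dt\le C.$$
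When $X_t\ge0$ and $\lambda_t\le L$, we have $\phi'(\xi_t)\ge ce^{-\eta\epsilon X_t}$. Combining this with the drift bound for $S$ gives
$$\mathbb E^{\mathbf Q}[S_{\tau\wedge t}]\le C.$$

Since $\epsilon$ is small, both $a\lambda_t-X_t$ and $b\lambda_t-RX_t$ are at most $CS_t$. The first bound and the drift of $\xi$ give $\mathbb E^{\mathbf Q}[\tau\wedge t]\le C(1+x)$. Hence $\mathbf Q(\tau\le t)\to1$ as $t\to\infty$.

Finally, since $H(p)=G(p)=0$ and $\Delta_p\ge0$, the integrand in (A.2) is at most the drift of $b\lambda_t-RX_t$. So $\mathrm{Ent}_{\tau\wedge t}\le Rx+C$. Apply (A.3) to the event $\{\tau\le t\}$ and let $t\to\infty$. This gives $\log\psi^u(x)\ge-Rx-C$ for every strategy. ∎
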